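# Identifying Causally-Related Hidden Variables in the Presence of Triangles and Colliders

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong et al. (2024a) state that a linear causal graph with hidden variables is identifiable up to Markov equivalence under three requirements. Every cover with $l$ latent variables has $l+1$ pure children and $l+1$ further neighbours, no latent variable lies in a triangle, and colliders obey a counting condition. We keep the two counts, remove the collider condition, and allow triangles with one exception: the further neighbours must not form a clique of exactly $l+1$ single variables. This exception cannot be dropped for any $l$. We assume generic parameters, that covers act as units, and that they can be processed in a bottom-up order. Some added hypothesis is unavoidable, since a six-variable example refutes the earlier theorem as stated. Our theorem covers latent hierarchies, observed causes of latent variables, and partly observed or nested covers. It uses only the covariance matrix, but we prove that it cannot be obtained from rank constraints alone.

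## 1 Introduction and Related Work

The variables that drive a system are often not the ones that are measured. Causal discovery must then find the hidden variables as well as the edges.

One line of work relies on non-Gaussian noise. In that setting triangles can be handled (Jin et al., 2024; Li and Liu, 2025), and equivalence has been characterized (Dai et al., 2026). These results do not apply to Gaussian data.

A second line uses only covariances. Silva et al. (2006) treat pure measurement models, and Li, Zhang and Liu (2024) relax purity for individual latent variables with observed children. Huang et al. (2022) treat latent hierarchies whose observed variables are leaves. The RLCD algorithm of Dong et al. (2024a) lets observed variables appear anywhere. Its guarantee excludes triangles through a latent variable, and it excludes even a latent variable with two independent causes.

Score-based methods (Ng et al., 2024; Dong et al., 2026) recover a graph up to algebraic equivalence, which raises the question of when this implies Markov equivalence. Dong et al. (2026) prove the implication for generalized $N$ factor models. These allow any DAG among groups of latent variables. However, all observed variables must be leaves, and a group of size $l$ needs $2l$ observed pure children.

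We ask whether dense structure remains identifiable with the $l+1$ pure children of RLCD, in a hierarchy, and with observed variables anywhere. Our contributions are as follows.

- We show that rank information is insufficient, both under the conditions of Dong et al. (2024a) and under ours (Theorem 1).
- We prove that algebraic equivalence implies Markov equivalence in a class with no collider condition and one excluded triangle pattern, and we give a procedure that recovers the graph (Theorem 3).
- We show that the excluded pattern is an obstruction for every cover size (Theorem 4).

Several of our tools are borrowed. Recovering noise variances from redundant indicators goes back to Anderson and Rubin (1956). Sink removal through the precision matrix appears in Ghoshal and Honorio (2018), and covered edge reversals in Chickering (1995). Selecting a fitting graph of least dimension follows Ng et al. (2024). The new step is an exchange argument: a cover found in one graph must also occur in any equivalent graph, unless a clique imitates it there.

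## 2 Problem Setting

Latent variables with the same parents and children cannot be told apart, so we group them into one node.

**Definition 1 (Latent linear causal model).** Let $G$ be a DAG whose nodes are disjoint nonempty sets of variables. An observed node is a single variable, and a latent node may have any size. Each node satisfies
$$v=B_v\,\mathrm{Pa}(v)+\varepsilon_v .$$
Here $B_v$ is an arbitrary matrix, and the $\varepsilon_v$ are independent with arbitrary positive definite covariances $\Omega_v$.

We identify a set of nodes with its set of variables, so $|S|$ always counts variables. The observed variables are $X$, and $\Sigma_{A,B}$ denotes a cross-covariance matrix.

The *model* of $G$ is the set of matrices $\Sigma_X$ that it generates. Its Zariski closure $M(G)$ is an irreducible variety. Two graphs are *algebraically equivalent* if their varieties agree. They are *Markov equivalent* if they have the same skeleton and v-structures after a size-preserving relabelling of the latent nodes.

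**Assumption 1 (Genericity).** Every polynomial with rational coefficients that vanishes at the true $\Sigma_X$ vanishes on $M(G)$.

This holds when the parameters are algebraically independent over $\mathbb Q$, hence for almost all parameters.

Section 3 shows the limits of rank information. Section 4 gives our conditions and the procedure, and Section 5 gives the main theorem. All proofs are in the appendix.

## 3 Why Go Beyond Rank Information?

Theorem 12 of Dong et al. (2024a) assumes rank faithfulness and two graphical conditions.

1. Each latent variable belongs to an atomic cover and lies in no triangle. A single latent variable is an atomic cover if it has two pure children and two further neighbours.
2. Let $C$ be a set of colliders of atomic covers $V_1,V_2$, and let $A$ be a minimal set d-separating $V_1$ from $V_2$. If a latent variable is involved, then $|C|+|A|\ge |V_1|+|V_2|$.

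It concludes that RLCD finds the Markov equivalence class, up to two graph operators. RLCD reads only the ranks of submatrices of $\Sigma_X$.

**Theorem 1 (Limits of rank information).** In each of the following classes there are two graphs that entail the same ranks for all submatrices of $\Sigma_X$ but are not Markov equivalent:

(a) graphs on six variables that satisfy the two conditions above and are unchanged by both operators;

(b) graphs that satisfy Conditions A–C of Section 4.

**Remark 1.** Part (a) refutes the earlier theorem as stated. In the example, the further neighbours of a latent variable descend from its pure children. Condition B below excludes this. Part (b) explains why we use the values of the covariances and not only their ranks.

## 4 Discovering Latent Structure through Covariance Completion

### 4.1 Covers and Graphical Conditions

**Definition 2 (Cover).** Let $w$ be a latent node of size $l$. A *cover* of $w$ is a set of nodes $V(w)=w\cup T(w)$, together with a nonempty set $C(w)$ of designated pure children, such that:

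(i) every node of $T(w)$ is a parent of $w$ and of every child of $w$;

(ii) $\mathrm{Pa}(c)=V(w)$ and $|C(w)\setminus c|\ge l$ for every node $c\in C(w)$.

The *further neighbours* $N(w)$ are the nodes outside $V(w)\cup C(w)$ that are adjacent to every node of $V(w)$. Latent nodes $v$ with $w\in T(v)$ are not counted. Two nodes $t,v$ are *tied* if $t\in T(v)$.

The set $T(w)$ may be empty. Observed members give partly observed covers, and latent members give nested covers. If the nodes of $C(w)$ are single variables, then (ii) asks for $l+1$ pure children. These may be latent and may have children of their own.

**Remark 2.** Dong et al. (2024a) draw no edges inside a cover and use scalar independent noises. This gives the same model. Indeed, in topological order, subtract from each $w$ its direct dependence on $T(w)$ and whiten its noise. By (i), the children absorb both changes.

**Condition A (Counts).** Every latent node $w$ has a cover with $|N(w)|\ge |w|+1$.

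**Condition B (Bottom-up order).** The latent nodes can be ordered so that the following come strictly before $w$: the latent nodes in $T(w)\cup C(w)$, and the latent parents of all proper descendants of $C(w)$.

**Condition C (No minimal clique).** No $N(w)$ consists of exactly $|w|+1$ nodes of size one that are pairwise adjacent and pairwise untied.

We call $G$ *admissible* if some choice of covers satisfies A–C.

**Example 1.** Take any DAG on latent and observed nodes in which each latent node $w$ has at least $|w|+2$ neighbouring variables. Attach $|w|+1$ observed leaves to each $w$. The result is admissible, even if the starting DAG is complete.

**Example 2.** The running example of Dong et al. (2024a) has the edges
$$L_1\to X_1,L_2,X_2,X_3;\qquad L_2,X_2\to X_4,X_5,X_6;\qquad X_2,X_3\to X_7;\qquad X_3\to X_8 .$$
After adding $X_2\to L_2$ as in Remark 2, it is admissible. Take $T(L_2)=\{X_2\}$, $C(L_2)=\{X_4,X_5\}$ and $C(L_1)=\{X_1,X_3\}$.

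### 4.2 Opening a Cover

Write $C=C(w)$, $T=T(w)$, $f=V(w)$, $l=|w|$ and $k=|f|$. Suppose that the nodes of $C$ are sinks, and that we know the covariance $\Sigma$ of a set $K\supseteq C\cup T$.

Each variable $x\in C$ equals $\lambda_x f$ plus noise. The noise covariance $D$ of $C$ is block diagonal, with one block per node, and we extend it by zeros outside $C$. For $t\in T$, let $\lambda_t$ be the corresponding unit row vector. We write $\Lambda_A$ for the matrix with rows $\lambda_x$, $x\in A$.

A *relation* is a vector $\nu\in\mathbb R^{C\cup T}$ with $\sum_x\nu_x\lambda_x=0$. For every relation, $\xi=\sum_x\nu_x x$ satisfies
$$\mathrm{Cov}(K\setminus C,\xi)=0,\qquad \mathrm{Cov}(C,\xi)=D\nu_C. \tag{1}$$

For generic loadings, Definition 2(ii) gives the following property.

**(R)** The vectors $\lambda_x$, $x\in C\cup T$, still span $\mathbb R^k$ after removing any one node of $C$ or any one variable of $T$. Equivalently, a relation can take any prescribed value on that node or variable.

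If $\Sigma_{f,K\setminus C}$ has rank $k$, the relations form the left kernel of $\Sigma_{C\cup T,K\setminus C}$. Then (1) and (R) determine $D$.

Let $A$ consist of $T$ and the first $l$ variables of $C$. We call $\Lambda_A$ the *gauge matrix* of $w$; it fixes a basis of the cover. The relations and $\Lambda_A$ determine all loadings, and
$$\Sigma_{f,K\setminus C}=\Lambda_A^{-1}\Sigma_{A,K\setminus C},\qquad \Sigma_{f,f}=\Lambda_A^{-1}(\Sigma-D)_{A,A}\Lambda_A^{-\top}. \tag{2}$$
So we can add $w$ to $K$ and discard $C$. We call this *opening* the cover.

**Theorem 2 (Completion and dimension).** Under Conditions A and B, the parameters are rational functions of $\Sigma_X$ and the gauge matrices. The dimension of $M(G)$ is
$$d(G)=\sum_v\Big(|v|\,|\mathrm{Pa}(v)|+\tfrac12|v|(|v|+1)\Big)-\sum_{w\text{ latent}}|w|\,|V(w)| .$$

This auxiliary result assumes that the graph is given. Dong et al. (2024b) study that problem and its indeterminacies.

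### 4.3 Method

**Algorithm 1.** Start from $K=X$ and $\Sigma=\Sigma_X$. Explore every sequence of the following moves that empties $K$.

1. *Delete* a node $y$. Its parents are the other nodes $x$ with $(\Sigma^{-1})_{y,x}\ne0$.
2. *Open* a cover. Choose disjoint $C,T\subseteq K$ and $l\ge1$, with $C\ne\emptyset$ and $|C\setminus c|\ge l$ for all $c\in C$. Require the following:
   - both $\Sigma_{C\cup T,K\setminus C}$ and $\Sigma_{A,K\setminus C}$ have rank $l+|T|$;
   - (1) has a unique symmetric block diagonal solution $D$;
   - $D$ and the new covariance, given by (2) with $\Lambda_A=I$, are positive definite.

   Replace $C$ by a new node $w$ of size $l$, and give each node of $C$ the parents $w\cup T$.

Among the admissible graphs produced, return one with the smallest $d$.

Every move decreases $|K|$, so the search is finite.

## 5 Identifiability Theory

**Theorem 3 (Identifiability with triangles and colliders).** Two admissible graphs on the same observed variables are algebraically equivalent if and only if they are Markov equivalent.

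Consequently, let $G$ be admissible and let Assumption 1 hold.

(a) Given $\Sigma_X$, Algorithm 1 returns a graph Markov equivalent to $G$. In particular, it finds the number and sizes of the latent nodes.

(b) Given $s$ i.i.d. samples with finite fourth moments, minimize $d$ over the admissible graphs whose model is within distance $s^{-1/3}$ of the sample covariance. With probability tending to one, every minimizer is Markov equivalent to $G$.

**Corollary 1.** Theorem 3 applies, with no condition on colliders, in both of the following cases.

(a) Conditions A and B hold, and no latent node lies in a triangle before the edges $T(w)\to w$ are added.

(b) Every latent variable has two pure children and either three further neighbours or two nonadjacent ones, and Condition B holds.

By Example 1, Theorem 3 also includes every generalized $N$ factor model in which each group has at least three neighbours besides its $2l$ pure children.

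**Theorem 4 (Condition C cannot be dropped).** For every $l\ge1$, there are two graphs, each with one latent node of size $l$, that satisfy Conditions A and B and are algebraically equivalent but not Markov equivalent. Their models share a nonempty relatively open subset of the common variety.

## 6 Discussion and Conclusion

In the class studied here, colliders do not obstruct identification from covariances. Triangles obstruct it only through the pattern in Condition C.

Our class does not contain every graph allowed by Dong et al. (2024a). Besides Condition B, we require covers to act as units in the sense of Definitions 1 and 2, and the pure children must not be concentrated in one node. We do not claim that each of these requirements is necessary. Assumption 1 is stronger than rank faithfulness for $\Sigma_X$, although both hold almost everywhere. As in the earlier work, uniqueness holds within the stated class. Algorithm 1 is an exhaustive search, and an efficient version remains open.

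## Appendix A: Proofs

Parameters are taken to be algebraically independent unless stated otherwise. A rational identity that holds at such parameters holds for all values at which it is defined. A quantity *does not involve* some parameters if it is a rational function of the remaining ones.

We write $\Pi_Sx$ for the linear regression of $x$ on $S$, and $\perp$ for vanishing partial covariance. A node can be viewed as a complete DAG on its variables, so results on scalar DAGs apply.

### A.1 Proof of Theorem 1

We use two results of Sullivant et al. (2010).

- In a DAG, $\det\Sigma_{A,B}$ is generically nonzero exactly when $A$ and $B$ can be matched by treks whose left paths are disjoint and whose right paths are disjoint.
- In an undirected Gaussian model, the generic rank of $\Sigma_{A,B}$ is the least size of a vertex set meeting every path from $A$ to $B$.

**(a)** Let $L$ be the only latent variable, and let $G$ have the edges
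$$L\to a_1,a_2,b_1,b_2,\qquad a_1,a_2\to y,\qquad y\to b_1,b_2 .$$
Obtain $G'$ by exchanging $a_i$ with $b_i$.

The skeleton is bipartite, and $L$ has two pure children and two further neighbours. The collider $y$ of $a_1,a_2$ has separator $\{L\}$. The colliders $b_i$ of $L,y$ have separator $\{a_1,a_2\}$. So both conditions hold. One operator merges latent covers and the other joins a cover to its pure children, so neither changes these graphs. The v-structures of $G$ and $G'$ differ.

Let $A,B\subseteq X$ have equal size. Match common elements by trivial treks, unless stated otherwise. At most two pairs remain.

- If one pair remains, join it by an edge or through $L$.
- If two pairs remain and they involve $y$, use an edge at $y$ and a trek through $L$.
- If two pairs remain and $y\notin A\cup B$, use some $a_i\to y\to b_j$ and a trek through $L$.
- If $A=\{a_1,b_1,y\}$ and $B=\{a_2,b_2,y\}$, up to indices, use instead $a_1\to y$, $\;y\leftarrow a_2$ and $b_1\leftarrow L\to b_2$.

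Up to transposition, only $A=\{a_1,a_2,y\}$, $B=\{b_1,b_2,y\}$ is left. There every right path meets $\{L,y\}$, so the minor vanishes. This list of vanishing minors is invariant under the exchange. Hence $G$ and $G'$ entail the same ranks.

**(b)** Let a latent node $u$ of size two be a parent of $c_1,c_2,c_3,n_1,\dots,n_4$. In $G_1$, add $n_i\to n_j$ for all $i<j$. Let $G_2$ be $G_1$ without $n_3\to n_4$. Both are admissible, and their skeletons differ. Neither has a v-structure, so each defines the undirected model of its skeleton.

Suppose that $W$ separates $A,B\subseteq X$ in $G_2$, with $|W|<\min(|A|,|B|)$. Then $W\supseteq u$. So $A\setminus W$ and $B\setminus W$ are disjoint sets of size at least three.

If $W$ failed to separate them in $G_1$, it would separate $n_3$ from $n_4$ in $G_2$, and so contain $n_1$ and $n_2$. At most five observed variables would remain, which is too few. Hence the ranks agree. ∎

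### A.2 Dismantlings and Proof of Theorem 2

A *state* $(H,K)$ is a graph with a set $K$ of *known* nodes that satisfies Conditions A and B, with "latent" read as "unknown". Known nodes may have any size. The variety of covariances on $K$ is $M(H,K)$.

Two moves turn a state into a state.

- Delete a known sink whose parents are known.
- Open $w$, provided $T(w)$ is known and $C(w)$ consists of known sinks. That is, declare $w$ known and delete $C(w)$.

Neither move deletes a neighbour of a node that stays unknown.

A nonempty state always admits a move. This is clear if all nodes are known. Otherwise let $w$ be the first unknown node. If $C(w)$ has proper descendants, a last one is a known sink with known parents, by Condition B. If it has none, $w$ can be opened.

A sequence of moves that empties the graph is a *dismantling*. Conversely, if a graph with covers has a dismantling, the order of its openings satisfies Condition B.

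Joining each unknown node $v$ to $C(v)$ gives a forest with known leaves. Indeed, $c\in C(v)\cap C(v')$ with $v\ne v'$ would make each of $v,v'$ a parent of the other.

If $c\in C(v)$ is unknown, then $T(c)\subseteq V(v)$ and $v\notin T(c)$, so $T(c)\subseteq T(v)$. Thus every node strictly below $v$ in the forest has all its parents, other than its forest parent, in $T(v)$.

**Lemma 1.** Let $T(w)$ and $C(w)$ be known. Put $V=V(w)$, $l=|w|$, $k=|V|$ and $Y=K\setminus C(w)$. If $|N(w)|\ge l$, then $\operatorname{rank}\Sigma_{V,Y}=k$. If $|N(w)|\ge l+1$, then also:

(a) $\operatorname{rank}\Sigma_{V,Y\setminus x}=k$ for every variable $x\in Y$;

(b) $\operatorname{rank}\Sigma_{V\cup x,Y}=k+1$ for every variable $x\in Y\setminus T(w)$.

*Proof.* For each $v\in N(w)$ take its tree, discarding the branch of $w$ if $w\in C(v)$.

No non-root node $z$ of this tree is adjacent to $w$. If $z\to w$, then $v\to w$ would violate Condition B, and $w\to v$ would close a cycle. In particular, $w$ is not in the tree. So $w\to z$ would force $w\in T(v)$, which the definition of $N(w)$ excludes.

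The trees are therefore disjoint and avoid $V\cup C(w)$. By Definition 2(ii), they contain disjoint directed paths from all variables of $N(w)$ to $Y$. Only the last variable of each path is known.

Match each variable of $T(w)$ to itself. Match each variable of $w$, along an edge, to the start of one path. Give the edges used coefficient one and all other edges coefficient zero, and take identity noise covariances. The matched submatrix is then diagonal and nonsingular.

For (a) and (b) there is a spare path. Discard the path ending at $x$, if there is one. In (a) with $x\in T(w)$, match $x$ to the spare path. In (b), match $x$ to itself. ∎

**Lemma 2.** Theorem 2 holds for every state, even if Condition A is weakened to $|N(w)|\ge|w|$. Moreover, the free entries of the gauge matrices are algebraically independent over $\mathbb Q(\Sigma_K)$.

*Proof.* Follow a dismantling. The parameters of a deleted sink come from regression. Those of an opened cover come from Lemma 1, (1) and (2). So all parameters are rational in $\Sigma_K$ and the gauge matrices, and $\dim M\ge d$.

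By Definition 2(i), the model is preserved by $V(w)\mapsto gV(w)$ for any invertible $g$ that fixes $T(w)$. Call this a *change of gauge*. In the order of Condition B, use such changes to make each gauge matrix the identity. A later change does not disturb the gauge matrix of $w$, since later nodes are not in $C(w)\cup T(w)$. Hence $\dim M\le d$. Equality forces the stated independence. ∎

### A.3 Free Sets

We now describe how sinks of one graph look inside another graph.

Let $\Sigma$ be the covariance of a state $(H',K)$, and let $C\subseteq K$ be a nonempty set of nodes. Let $f$ be a list of $k$ formal variables, disjoint from $C$, and put $T=f\cap K$. We call $C$ *free with factors $f$* if there are a symmetric matrix $\Gamma$ on $f\cup(K\setminus C)$, a matrix $\Lambda$ and a block diagonal symmetric matrix $D$ such that:

- $\Phi=\Gamma_{f,f}$ is nonsingular, and $\Sigma$ agrees with $\Gamma$ on $K\setminus C$;
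- $\Sigma_{C,K\setminus C}=\Lambda\Gamma_{f,K\setminus C}$ and $\Sigma_{C,C}=\Lambda\Phi\Lambda^\top+D$;
- the free entries of $\Lambda$ and $D$ are algebraically independent over the field generated by $\Gamma$ and the gauge matrices of $H'$;
- property (R) holds.

Equation (1) then holds. Replacing $\Lambda,D$ by any other values gives a point of $M(H',K)$. We write $\Sigma_{f,x}$ for $\Phi\lambda_x^\top$ if $x\in C$, and for $\Gamma_{f,x}$ otherwise.

We will use two parametrizations of the same $\Sigma$. Statements about involving $\Lambda$ or $D$ refer to the one above. Statements about involving coefficients of $H'$ refer to the parameters of $H'$.

**Lemma 3 (A free set meets an opening).** Let $C$ be free, and let $w$ be a node of $H'$ that can be opened. Put $C'=C(w)$, $T'=T(w)$ and $V'=V(w)$. Then $C\cap T'=\emptyset$, and the following hold.

(a) If $C\cap C'=\emptyset$, then $T\cap C'=\emptyset$, and $C$ stays free after the opening, with the same $\Lambda,D,\Phi$.

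(b) If $C\cap C'\ne\emptyset$, then $T\subseteq T'$, and $e=C-\Pi_{V'}C$ satisfies $\mathrm{Cov}(e,K\setminus C)=0$ and $\mathrm{Var}(e)=D$.

*Proof.* Put $Y=K\setminus C'$ and $k'=|V'|$. Let $\Lambda'$ be the loading matrix of $C'\cup T'$ on $V'$, and let $D'$ be the noise covariance of $C'$. Then $\Sigma_{C'\cup T',Y}=\Lambda'\Sigma_{V',Y}$ has rank $k'$. Call $B\subseteq Y$ a *basis* if $\Sigma_{V',B}$ is invertible. By Lemma 1(a), any given variable is avoided by some basis.

*Step 1: $C\cap T'=\emptyset$.* Suppose that a variable $c$ lies in both sets. Let $A^+$ consist of $T'$ and $|w|+1$ variables of $C'$, and let $B$ be a basis avoiding $c$. Then $\det\Sigma_{A^+,B\cup c}=0$.

The free entry $D_{cc}$ occurs only in position $(c,c)$, so the corresponding cofactor vanishes. But that cofactor is $\pm\det\Lambda'_{A^+\setminus c}\det\Sigma_{V',B}\neq0$.

*Step 2: columns.* Suppose that there is a variable $x\in C\setminus C'$. Its column $\Sigma_{C'\cup T',f}\lambda_x^\top$ lies in the span of the columns of a basis avoiding $x$. These columns do not involve $\lambda_x$. Hence, for some matrix $R$,
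$$\Sigma_{C'\cup T',f}=\Lambda'R^\top. \tag{3}$$

For a variable $t\in C'$, the column of $t$ differs from a vector in the image of $\Lambda'$ by a nonzero vector supported on one node. By (R) for $\Lambda'$, this column is not in the image. So $T\cap C'=\emptyset$.

The image of $\Lambda'$ is spanned by the columns indexed by $(Y\setminus C)\cup f$. By Section 4.2, the matrices $\Lambda'$, $D'$, $R$, $\Sigma_{V',Y\setminus C}$ and $\Psi=\Sigma_{V',V'}$ therefore do not involve the loadings or noise of $C\setminus C'$. Also $\Sigma_{x,V'}=\lambda_xR$ for $x\in C\setminus C'$. Extending $\Gamma$ by these covariances proves (a).

*Step 3: rows.* From now on, let $c$ be a variable of $C\cap C'$. The row space of $\Sigma_{V',Y}$ is spanned by the rows of $C'\cup T'$ outside the node of $c$. These rows do not involve $\lambda_c$, and their span contains $\lambda_c\Sigma_{f,Y}$. Hence, for some matrix $F$,
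$$\Sigma_{f,Y}=F\Sigma_{V',Y}. \tag{4}$$
Lemma 1(b) now gives $T\subseteq C'\cup T'$.

*Step 4: the case $C\subseteq C'$.* For a relation $\nu$, the variable $\xi$ is a combination of $V'$ and the noises of $C'$. It is uncorrelated with $Y$, so its $V'$-part is zero.

For a node $t\in T\cap C'$, equation (1) then gives $D'_t\nu_t=0$ for all relations, contrary to (R). So $T\subseteq T'$. Now (1) gives $D\nu_C=D'_{C,C}\nu_C$ for all relations, and (R) gives $D=D'_{C,C}$. This proves (b) in this case.

*Step 5: the case $C_1=C\setminus C'\ne\emptyset$.* Steps 2 and 3 give $T\subseteq T'$. The identity $\Sigma_{x,V'}=\lambda_xR$ extends to $x\in C\cap C'$, by applying (3) to the rows outside the node of $x$.

Read (4) in a column $x\in C_1$, computing $F$ from a basis avoiding $x$. This gives $\Phi=FR^\top$. Together with (4) on $Y\setminus C$, this equation determines $F$, so $F$ does not involve $\Lambda_{C_1}$.

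For $x\in C$ put $\hat x=\lambda_xFV'$. By (4),
$$\mathrm{Cov}(\hat x,y)=\mathrm{Cov}(x,y)-D_{xy}\qquad(y\in Y). \tag{5}$$

We claim that $E=F\Psi-R$ is zero. For $c\in C\cap C'$, equation (4) shows that $\lambda'_c=\lambda_cF$, so $\lambda_cE=0$. Likewise $\lambda_tE=0$ for $t\in T$. If $C_1$ is a single node, (R) gives $E=0$.

Otherwise take variables $x,x'\in C_1$ in different nodes, and a basis $B$ that contains $x'$ and avoids $x$. Such a basis exists because $\lambda_{x'}R\ne0$. The variable
$$\zeta=x-\Sigma_{x,V'}\Sigma_{B,V'}^{-1}B$$
is uncorrelated with $V'$. Let $z$ be the part of $\zeta$ supported on the node of $x$, and define $\lambda_z$ and $\hat z$ by linearity.

For $y\in Y$ outside that node, (5) gives $\mathrm{Cov}(\hat z,y)=\mathrm{Cov}(z,y)$. For $y$ inside it, (5) and $\mathrm{Cov}(\hat y,\zeta)=0$ give $\mathrm{Cov}(\hat z,y)=\mathrm{Cov}(z-\zeta,y)$. These covariances determine $\hat z$, so $\hat z$ does not involve the coefficients $\lambda'_c$ of $H'$.

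On the other hand,
$$\mathrm{Cov}(\hat z,c)=\lambda_zFR^\top\lambda_c^\top=\lambda_z\Phi\lambda_c^\top=\mathrm{Cov}(z,c).$$
So $\mathrm{Cov}(\hat z-z,V')\lambda_c'^\top=0$, and therefore $\lambda_zE=\mathrm{Cov}(\hat z-z,V')=0$.

This is a rational identity in $\Lambda_{C_1}$, which $E$ does not involve. Its denominator does not involve $\lambda_x$, so we may substitute $\lambda_x=\lambda_{x'}$. Then $\zeta=x-x'$ and $\lambda_z=\lambda_{x'}$. Thus $\lambda_{x'}E=0$, and $E=0$.

It follows that $\hat x=\Pi_{V'}x$ for all $x\in C$. By (5), $e$ is uncorrelated with $Y\setminus C$. It is uncorrelated with $C'\setminus C$ because those nodes are sinks with parents $V'$. Finally, $F\Psi F^\top=\Phi$ gives $\mathrm{Var}(e)=D$. ∎

Put $J=\Sigma^{-1}$, and call two variables *linked* if their entry of $J$ is nonzero.

We call $y$ a *free sink on $P$* if $\{y\}$ is free with factors $P\subseteq K\setminus y$. We use this term for single variables as well as nodes. Here $\Gamma,\Lambda,D$ generate the field $\mathbb Q(\Sigma)$, so by Lemma 2 the property depends only on the variety. A known sink with known parents $P$ has it.

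For a free sink,
$$J=(\Sigma_{K\setminus y})^{-1}+(I,-\Lambda)^\top D^{-1}(I,-\Lambda),$$
with both terms padded by zeros. So $y$ is linked exactly to $P$, and all pairs in $P\cup y$ are linked. This has the following consequence.

**(S)** If $y,y'$ are linked free sinks on $P,P'$, then $P\cup y=P'\cup y'$. After $y'$ is removed, $y$ is a free sink on $P\setminus y'$.

The first claim follows from the links just described. For the second, the regression of $y'$ on $K\setminus(y\cup y')$ uses only $P\setminus y'$. Substituting it into the equation of $y$ leaves the coefficients and noise of $y$ algebraically independent.

**Lemma 4 (Free sinks are sinks).** If a node $y$ is a free sink on $P$, then its neighbours in $H'$ are exactly $P$. Covered edge reversals at $y$ turn it into a sink.

*Proof.* Follow a dismantling of $H'$ until $y$ is removed.

No opening removes $y$. Otherwise Lemma 3(b) puts the current factors of $y$ inside $T'$. By Lemma 1, the coefficients of $y$ on the opened node would then vanish. So, by Lemma 3(a), openings leave $y$ a free sink on the same set. Deleting a node that is not linked to $y$ does the same.

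Let $y_1,\dots,y_r$ be the nodes deleted while linked to $y$, in order. These are the children of $y$. By (S),
$$\mathrm{Pa}(y_i)=(P\cup y)\setminus\{y_1,\dots,y_i\},\qquad \mathrm{Pa}(y)=P\setminus\{y_1,\dots,y_r\}.$$
Reverse $y\to y_r,\dots,y\to y_1$ in this order. Each edge is covered when it is reversed. ∎

### A.4 The Exchange Lemma

**Lemma 5.** Let $(H,K)$ and $(H',K)$ be states with the same variety $M$, and let $u$ be a node of $H$ that can be opened. Put $C=C(u)$, $T=T(u)$, $f=V(u)$, $l=|u|$ and $k=|f|$. Then one of the following holds.

**(I)** $H'$ has an unknown node $w$ with $|w|=l$ and $T(w)=T$, and $M(H,K\cup u)=M(H',K\cup w)$.

**(II)** In $H'$, the set $C$ is a clique of $l+1$ nodes of size one. They have the same set $S$ of other neighbours, with $T\subseteq S$ and $|S|=k$. One can replace $C$ by a known node $u$ adjacent exactly to $S$ so that the resulting graph $H^*$ keeps its covers and Condition B. With $K^*=(K\setminus C)\cup u$, we have $M(H^*,K^*)=M(H-C,K^*)$.

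*Proof.* Take generic parameters for $H'$ with positive definite noise, and let $\Sigma$ be the resulting covariance. By Lemma 2, $\Sigma$ also comes from algebraically independent parameters for $H$. We choose the gauge matrices of $H$ algebraically independent over the parameters of $H'$. The noise matrices of $H$ may be indefinite, which does not affect rational identities. Now $C$ is free in $(H',K)$ with factors $f$.

Follow a dismantling $(H_i,K_i)$ of $H'$. Stop at the state $(H_j,K_j)$ just before the first move that removes a node of $C\cup T$. By Lemma 3, $C$ stays free until then. If the stopping move is an opening, it removes a node of $C$.

At any stage $i\le j$, put $Z=K_i\setminus C$, $\;U=\Gamma_{f,Z}\Gamma_{Z,Z}^{-1}$ and $W=\Phi-U\Gamma_{Z,f}$. Then
$$J_{C,C}=(D+\Lambda W\Lambda^\top)^{-1},\qquad J_{C,Z}=-J_{C,C}\Lambda U .$$
Substituting $D=sI$ and expanding as $s\to\infty$ shows three things.

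- Each variable of $Z$ is linked to all of $C$ or to none of it.
- Each variable of $T$ is linked to $C$.
- Either $W=0$ or all variables of $C$ are linked to each other.

Let $S_2$ be the set of nodes that are removed before the stop and have a parent in $C$. By Lemma 3, none of them is removed by an opening. By the first fact, each has all of $C$ as parents.

**Case I: the stopping move is an opening, or it deletes a node of $C$ while $W=0$.**

Let $y\in C$ be a node removed by this move, and put $S=\mathrm{Pa}_{H'}(y)$. By Lemma 3(b) or the formulas for $J$, the residual $e=C-\Pi_SC$ is uncorrelated with $K_j\setminus C$ and has covariance $D$.

*The set $S_2$ is empty.* The relations form the kernel of $(\Sigma-D)_{C\cup T,C\cup T}$. So both $D$ and the space of relations depend only on the parameters of $H_j$. A node of $S_2$ with coefficients $\beta$ on $C$ would satisfy $\beta D\nu_C=0$ for all relations, by (1). This is impossible for generic $\beta$.

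Hence $y$ is a sink of $H'$, and $e$ is uncorrelated with all of $K\setminus C$.

*The factors span $S$.* Put $x^\circ=\Pi_Sx$ for $x\in C$ and $t^\circ=t$ for $t\in T$. Define $f'=\Lambda_A^{-1}A^\circ$, with $A$ as in Section 4.2. The covariance of $(C^\circ,K\setminus C)$ is $\Sigma-D$. So $(f',K)$ has the same covariance in $H'$ as $(f,K)$ has in $H$, and $x^\circ=\lambda_xf'$ for all $x\in C$.

For every relation, $\sum_{t\in T}\nu_tt=-\sum_{x\in C}\nu_xx^\circ$ lies in the span of $S$. By (R), this gives $T\subseteq S$, so $f'$ lies in the span of $S$.

Conversely, the span of $f'$ is that of $(C\setminus y)^\circ\cup T$, which does not involve the coefficients of $y$. It contains $y^\circ$, a generic combination of $S$. So $f'$ and $S$ have the same span. Since the covariance of $K\cup u$ in $H$ is nonsingular, $S\cap K=T$.

*The set $S$ is a single cover.* Let $w$ be the first unknown node of $S$. Definition 2(i) and Condition B give $T(w)\subseteq S\cap K=T$. No node of $S$ lies in $C(w)$ or descends from it, since $y$ would then violate Condition B.

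In the tree of $w$, choose a known variable $z_0$ below one child of $w$, possibly in that child itself. Choose a set $Z_0$ of $|w|$ known variables at the ends of disjoint paths through the other children. Each chosen variable is a combination of $V(w)$ and noises in its own branch, and these noises are independent of $S$. So $z_0\perp Z_0\mid f'$.

Let $\beta_0$ and $\beta_1$ be the regression coefficients of $z_0$ and $Z_0$ on $f'$. Let $\mathcal L$ be the span of the rows of $\beta_1$ and the unit vectors of $T(w)$. Then $\dim\mathcal L=|V(w)|$ and $\beta_0\in\mathcal L$, and the $u$-part of $\beta_0$ is nonzero. All these statements transfer to generic positive definite parameters of $H$.

An identically vanishing partial covariance implies d-separation (Sullivant et al., 2010). So $f$ separates $z_0$ from $Z_0$ in the moral graph of the ancestors of $z_0\cup Z_0\cup f$ in $H$ (Lauritzen, 1996). Split the vertices of this moral graph outside $f$ into two sides with no edge between them, one containing $z_0$ and the other $Z_0$. The parents of $u$ are mutually adjacent there, so one side $P$ contains none of them.

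Let $g$ be a change of gauge of $f$. For each child of $u$ in $P$, multiply its coefficients on $f$ by $g$ on the right. Definition 2(i) allows this. In the precision matrix of the ancestral set, the block $(P,f)$ is multiplied by $g$. The block $(P,P)$ and the rows of the other side do not change. So exactly one of $\beta_0,\beta_1$ is multiplied by $g$.

It follows that $\beta_0g\in\mathcal L$ for all $g$. These vectors are dense in $\mathbb R^k$. Hence $|V(w)|=k$, which means that $S=V(w)$, $T(w)=T$ and $|w|=l$.

Finally, $f'$ differs from $V(w)$ by a change of gauge. Both enlarged varieties are invariant under such changes, so each contains a generic point of the other. This proves (I).

**Case II: the stopping move deletes a node $y$, where either $y\in T$, or $y\in C$ and $W\ne0$.**

Put $Q=\mathrm{Pa}_{H'}(y)\cup y$ and $S_1=Q\setminus C$. The facts on links give $C\subseteq Q$. Write $M_i=M(H_i,K_i)$.

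*Some variable $c\in C$ is a free sink on $Q\setminus c$ in $M_j$.* If $y\in C$, take any variable of $y$. If $y\in T$, take variables $\tau\in y$ and $c\in C$. The shear $\tau\mapsto\tau+\alpha c$ preserves $M_j$, because $y$ is a sink with parent $c$. The shear $c\mapsto c+\alpha\tau$ preserves $M_j$, because it changes only $\lambda_c$. These shears generate the exchange of $c$ and $\tau$, up to sign. So $c$ inherits the property from $\tau$.

The facts on links now give $T\subseteq S_1$ and $C\perp K_j\setminus Q\mid S_1$.

*The children in $S_2$.* Let $x\in S_2$ be deleted at stage $i$, with parents $P$, and put $O=K_i\setminus(P\cup x)$. The identity $x\perp O\mid P$ holds for all values of $D$. Letting $D=sI$ and $s\to\infty$ gives $x\perp O\mid P\setminus C$. The coefficients of $x$ on $C$ are generic, so
$$(x\cup C)\perp O\mid P\setminus C. \tag{6}$$

*The entries $\Sigma_{c,C}$ are unconstrained.* Let $\Delta$ be a small symmetric perturbation of these entries. It preserves $C\perp K_j\setminus Q\mid S_1$, so it changes only the coefficients and noise of the free sink $c$. Hence the perturbed matrix stays in $M_j$.

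Now undo the earlier moves. A restored node with no parent in $C$ is unaffected by $\Delta$. For a restored node $x\in S_2$, statement (6) survives the perturbation, so $x$ still has a regression on its parents alone. Thus $\Sigma+\Delta\in M$. Since $\Sigma$ is generic, $M$ is invariant under all translations in these entries.

*The nodes of $C$ are single variables.* Let $v$ be the node containing $c$. For relations $\nu,\nu'$ with associated variables $\xi,\xi'$, the symmetry of $D_v$ and (1) give
$$\nu_v'^\top\mathrm{Cov}(v,\xi)=\nu_v^\top\mathrm{Cov}(v,\xi').$$
This holds at every point of $M$ where $\Sigma_{C\cup T,K\setminus C}$ has rank $k$, with the relations taken as its left kernel. Perturbing $\Sigma_{c,C\setminus v}$ leaves that kernel fixed. Hence $\nu'_c\,\nu_{C\setminus v}=\nu_c\,\nu'_{C\setminus v}$.

By (R), we can fix $\nu$ with $\nu_c\ne0$ and $\nu_{C\setminus v}\neq0$. If $|v|>l$, some relation $\nu'$ supported on $v\cup T$ has $\nu'_c\ne0$, a contradiction. So $|v|\le l$, and no nonzero relation is supported on $v\cup T$. Every relation is then a multiple of $\nu$. This means that $|C|=l+1$, and Definition 2(ii) forces all nodes of $C$ to have size one.

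*Forgetting $c$, as seen from $H$.* Let $M^*$ be the closure of the projection of $M$ that forgets $c$, and rename $C\setminus c$ as $u$. Varying $\lambda_c$ and $\Sigma_{c,C}$ shows that $\dim M^*\le\dim M-k-l-1$.

By Lemma 2, $M(H-C,K^*)$ has exactly this dimension. It is contained in $M^*$, as one sees by letting $C\setminus c$ copy $u$ with noise tending to zero. By irreducibility, the two varieties are equal.

*Forgetting $c$, as seen from $H'$.* Since $C$ is free and consists of single variables, $M_j$ is invariant under permutations of $C$. So every $c'\in C$ is a free sink on $Q\setminus c'$.

Apply Lemma 4 and (S) repeatedly. They show that $C$ is a clique in $H_j$, and that the other neighbours of each of its nodes there are exactly $S_1$. They also show that $M_j$ arises from $H_j-C$ by an arbitrary regression of $C$ on $S_1$, with arbitrary residual covariance.

Put $S=S_1\cup S_2$. Define $H^*$ by replacing $C$ in $H'$ with a node $u$ that has parents $S_1$ and children $S_2$.

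At stage $j$, forgetting $c$ gives the variety of the corresponding part of $H^*$. This remains true as we undo the earlier moves. Moves that restore no child of $C$ commute with the projection. For $x\in S_2$, statement (6) shows that the projection lies in the variety where $x$ has parents $P\setminus c$. Setting the coefficient of $x$ on $c$ to zero gives the reverse inclusion. Hence $M^*=M(H^*,K^*)$.

*The covers of $H^*$.* The set $C$ meets no $C(w)\cup T(w)$ in $H'$. For $w$ opened before the stop, this follows from Lemma 3 and the choice of the stop. The remaining unknown nodes are not adjacent to $C$.

If an originally unknown node $w$ lies in $S_1$, it is a parent of $y$, so $T(w)\subseteq Q\setminus C=S_1$. Thus all covers remain covers in $H^*$.

The moves before the stop, then the deletion of $u$, then a dismantling of $H_j-C$, together dismantle $H^*$. So Condition B holds.

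Each $N(w)$ loses at most one variable, so Lemma 2 applies to $H^*$. Counting parameters gives $\dim M^*=\dim M-|S|-l-1$. Therefore $|S|=k$, which proves (II). ∎

### A.5 Proof of Theorem 3 and Corollary 1

Markov equivalent DAGs are connected by covered edge reversals (Chickering, 1995). Such a reversal preserves the model: in either orientation, the two nodes have an arbitrary joint regression on their common parents, with arbitrary residual covariance. This gives one direction.

For the converse, we prove a statement about two states $(H,K)$ and $(H',K)$ with the same variety. In addition to the ties coming from its own unknown nodes, each state may use a common list of tied pairs. Each pair on this list must consist of known nodes that are adjacent in both graphs.

We claim that if both states satisfy Condition C, then they are Markov equivalent after relabelling the unknown nodes. The proof is by induction on the total number of nodes plus the total number of unknown nodes. The empty case is trivial. By symmetry, suppose that $H$ admits a move.

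*A node $y$ can be deleted from $H$.* By Lemma 4, $y$ has the same neighbours in $H'$, all of them known, and covered reversals make it a sink there. So $H-y$ and $H'-y$ are states with the same variety, and both satisfy Condition C. By induction they are Markov equivalent. Restoring the sink $y$ preserves this.

*A node $u$ can be opened, and Lemma 5 gives (I).* Identify $w$ with $u$ and declare it known in both graphs. Add the pairs $\{t,u\}$, $t\in T$, to the common list. The induction hypothesis applies.

*A node $u$ can be opened, and Lemma 5 gives (II).* We show that this cannot happen. Update the common list by dropping pairs that meet $C$ and adding $\{t,u\}$ for $t\in T$. The new pairs are adjacent in both $H-C$ and $H^*$.

The state $H-C$ still satisfies Conditions A–C. For $H^*$, we need only check unknown nodes $w$ such that $N(w)$ meets $C$ in $H'$. For such a node, $C\subseteq N(w)$ and $w\subseteq S\setminus T$, so $|w|\le l$.

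If $|N(w)|=|w|+1$, then $N(w)=C$. This is a clique of single variables. It has no tied pair, because its nodes are known and are nonadjacent in $H$. That contradicts Condition C for $H'$. So $|N(w)|\ge|w|+2$, and Condition A holds in $H^*$.

Suppose that Condition C fails at $w$ in $H^*$. Then $u$ has size one, so $l=|w|=1$ and $S=w\cup T$. The other node of the offending clique is adjacent to $u$. It therefore lies in $T$ and is tied to $u$, a contradiction.

By induction, $H-C$ and $H^*$ are Markov equivalent. But $u$ has $k$ neighbouring variables in $H^*$, and at least $|T|+|N(u)|\ge k+1$ in $H-C$. This contradiction completes the induction. Taking $K=X$ and the empty list proves the equivalence.

*Part (a).* Every graph $G'$ produced by Algorithm 1 has $\Sigma_X$ in its model, as one sees by undoing the moves. A dismantling of $G$ is among the runs. Here setting $\Lambda_A=I$ is a change of gauge that keeps the remaining parameters generic.

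By Assumption 1, $\Sigma_X\in M(G')$ implies $M(G)\subseteq M(G')$. For admissible $G'$, Theorem 2 then gives $d(G')\ge d(G)$. By irreducibility, equality forces $M(G')=M(G)$, and hence Markov equivalence.

*Part (b).* There are finitely many admissible graphs on $X$, since every move of a dismantling decreases $|K|$. Those with $\Sigma_X\notin M(G')$ have models at positive distance from $\Sigma_X$. The sample covariance is within $O_P(s^{-1/2})$ of $\Sigma_X$. So, with probability tending to one, those graphs are rejected and $G$ is retained. The argument for (a) then applies.

*Corollary 1.* In case (a), every node of $N(w)$ is adjacent to $w$ by an original edge. An edge between two such nodes must therefore be an added edge, so its ends are tied. Hence Condition C holds. In case (b), take $T(w)=\emptyset$; Conditions A and C are immediate. ∎

### A.6 Proof of Theorem 4

Let $A$ and $B$ be disjoint sets of $l+1$ observed variables, all children of a latent node $u$ of size $l$. In $G_A$, add a complete DAG on $B$ and take $C(u)=A$. Define $G_B$ symmetrically. Both graphs satisfy Conditions A and B, and their skeletons differ.

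Both varieties lie in the irreducible hypersurface $\det\Sigma_{A,B}=0$. The ambient dimension is $2l^2+5l+3$, and Theorem 2 gives $d(G_A)=d(G_B)=2l^2+5l+2$. So both varieties equal this hypersurface.

Take a generic covariance of the common subgraph with no edges among the observed variables. At each nearby point of the hypersurface, the left kernel of $\Sigma_{A,B}$ is spanned by one vector with no zero entry. So (1) has a unique diagonal solution $D$. By continuity, both $D$ and the covariance of $u\cup B$ given by (2) are positive definite.

The graph $G_A$ is complete on $u\cup B$, so the point lies in its model. By symmetry, it also lies in the model of $G_B$. ∎
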